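# Limits of Epoch-Based A/B Testing When the Epochs Are Hidden

Claude

*Autonomous unpublished manuscript*

The epoch estimator of [Jin and Pekelis, 2018] protects an A/B test from Simpson's Paradox by comparing arms only within periods of constant traffic allocation. It needs no model of the time variation and no record of the allocation probabilities. It does need the times at which the allocation changed. These can also be missing, for example when an update reaches the server after an unrecorded delay.

In this paper we ask whether that last requirement can be dropped. We consider two arms, binary outcomes, an arbitrary bounded additive trend, and treatment probabilities in $[1/4,3/4]$. The analyst sees $n$ visitors in order and knows that allocation changes are at least $m\ge14$ visitors apart. The smallest worst-case mean absolute error for the treatment effect has the following order.

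| Epoch boundaries | Allocation | Minimax error | Root-$n$ rate attainable |
|---|---|---|---|
| known | schedule or batched bandit | $n^{-1/2}$ | always |
| hidden | fixed schedule | $n^{-1/2}+n^{-1/6}/m$ | iff $m\gtrsim n^{1/3}$ |
| hidden | bandit | $n^{-1/2}+(mn)^{-1/3}+m^{-3/2}$ | iff $m\gtrsim n^{1/2}$ |

Every term is sharp up to constants except $m^{-3/2}$, which we determine within a factor $\sqrt{\log n}$ in either direction. Our main contribution is the lower bounds. For fixed $m$ and hidden boundaries, they show that

1. under a schedule, the best possible rate falls from $n^{-1/2}$ to $n^{-1/6}$, and
2. under a bandit, the effect is not identified, and no always-valid test has worst-case power above its level against small effects, however long it runs.

## 1 Symmetric Time Variation and Hidden Epochs

Visitor $t$ receives an arm $Z_t\in\{-1,1\}$ and returns an outcome $Y_t\in\{-1,1\}$. Let $\mathcal F_t$ be generated by the data through time $t$ and the policy's private randomness. We assume

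$$E[Z_t\mid\mathcal F_{t-1}]=q_t,\qquad E[Y_t\mid\mathcal F_{t-1},Z_t]=f_t+\theta Z_t,$$

with $|q_t|\le1/2$, $|f_t|\le1/2$ and $|\theta|\le1/4$. Here $(1+q_t)/2$ is the treatment probability, $f$ is an arbitrary deterministic trend, and $\theta$ is the difference in conversion rates.

Call $t$ a *change* if $q_t\ne q_{t-1}$. We study three nested classes of policies.

- **Scheduled.** The sequence $q$ is deterministic, with changes at least $m$ apart.
- **Batched.** There are deterministic update times at least $m$ apart. Only at these times may the policy change $q$, using past data and private randomness.
- **Adaptive.** The sequence $q$ is predictable, with changes at least $m$ apart.

The analyst knows $m$ and the class, and observes only $X_t=(Z_t,Y_t)$ for $t\le n$. Let $R_{\rm sch}\le R_{\rm bat}\le R_{\rm ada}$ be the values of

$$\inf_{\hat\theta}\ \sup_{\theta,\,f,\,\text{policy}}E|\hat\theta-\theta|$$

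for the three classes. Throughout, $14\le m\le n$, and $\lesssim$ and $\asymp$ hide absolute constants.

Earlier methods for adaptive experiments use some record of the design. Action centering handles an arbitrary baseline through known allocation probabilities [Greenewald et al., 2017], [Krishnamurthy et al., 2018]. The methods of [Jin and Pekelis, 2018], [Zhang et al., 2020] and [Chen and Andrews, 2023] use known batches. With neither record, one can difference neighboring visitors as in [Yatchew, 1997], which here gives error $O(n^{-1/2}+1/m)$.

The closest minimax result we know is the rate $n^{-1/2}+s\log p/n$ of [Bradic et al., 2022], for Gaussian regression with a dense outcome model and an $s$-sparse treatment model. With $s=n/m$ changes it resembles the differencing bound, which our results improve by using the spacing. Spacing is used by [Müller and Stadtmüller, 1999] and [Hao et al., 2021] to remove the bias of difference-based variance estimators. Theorem 1 shows that here such a correction has a polynomial cost when epochs are short.

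## 2 Limits Under a Fixed Schedule

> **Theorem 1.** In the model of Section 1,
> $$R_{\rm sch}\asymp \frac1{\sqrt n}+\frac{1}{m\,n^{1/6}}.$$

For the lower bound, raise the allocation by $\epsilon$ from visitor $s$ onward, or lower it by $\epsilon$ from visitor $s+1$ onward, and end both perturbations at the same time. Each respects the spacing, but their average affects visitor $s$ alone. Aligning such perturbations with the trend cancels an effect of order $\epsilon/m$. We show that the sign of this effect then enters the likelihood only at order $\epsilon^3$, so it stays hidden when $n\epsilon^6$ is small.

Correlated perturbations of two nuisance functions are a standard device [Robins et al., 2009]. Third-order identification also produces the $n^{-1/6}$ rate for two-component mixtures [Heinrich and Kahn, 2018]. The difficulty here is that the spacing makes the perturbations dependent.

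The matching estimator gives a block of visitors extra weight when there is evidence of a change shortly after it. If that change is real, the block itself contains none. Much of this evidence can be too weak to locate any single change.

## 3 Limits Under Bandit Policy

Feedback breaks this estimator, because a bandit can decide whether to make a change after seeing the preceding block. Every other estimator suffers as well.

> **Theorem 2.** In the model of Section 1,
> $$\frac1{\sqrt n}+\frac1{(mn)^{1/3}}+\frac{m^{-3/2}}{\sqrt{\min(m,\log n)}}\ \lesssim\ R_{\rm bat}\le R_{\rm ada}\ \lesssim\ \frac1{\sqrt n}+\frac1{(mn)^{1/3}}+m^{-3/2}\sqrt{\log m}.$$

The bounds agree up to constants when $m\ge n^{2/7}(\log n)^{3/7}$. Elsewhere they differ by a factor $O(\log n)$, and we leave that gap open.

The lower bound builds a bandit with no treatment effect that imitates a scheduled experiment with a positive effect. Rare large changes give the second term, and frequent small changes give the third. For small enough effects the imitation is exact.

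> **Corollary 1.** Suppose a sequential test based on $X_1,X_2,\dots$ ever rejects with probability at most $\alpha$ in every batched experiment with $\theta=0$.
>
> (a) For each $0<\theta\le2^{-13}m^{-2}$, there is a scheduled experiment with effect $\theta$ in which it ever rejects with probability at most $\alpha$.
>
> (b) For each $0<\theta\le2^{-13}m^{-3/2}$ and each $n$, there is a scheduled experiment with effect $\theta$ in which it rejects by time $n$ with probability at most $\alpha+4nm\exp\{-2^{-29}/(m^3\theta^2)\}$.

These are worst-case statements. The policies are tuned to the trend, the constants are not optimized, and the analyst has no side information about the boundaries. The results are therefore consistent with those of [Jin and Pekelis, 2018]. They show that a guarantee over all batched policies can do without the allocation probabilities, but cannot also do without the update times.

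## Appendix

**Tools for the lower bounds.** Write $x=(z,y)$ and $w=zy$. Densities are relative to uniform signs, so one visitor has density $(1+qz)(1+fy+\theta w)$.

We use Le Cam's inequality: if two mixtures of experiments with effects $\theta$ and $\theta'$ are within total variation $1/2$, the minimax risk is at least $|\theta-\theta'|/4$. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices. Taking $q=f=0$ and effects $0$ and $1/(4\sqrt n)$ gives the term $n^{-1/2}$ in every lower bound, including the case of known boundaries.

Our mixtures use a *clock*. Time $t\ge1$ is *free* if the clock has not rung in $[t-2m,t-1]$. At a free time it rings with a specified probability, its *hazard*. It never rings at other times, so rings are more than $2m$ apart.

**Tools for the upper bounds.** Put $k=2\lfloor m/14\rfloor\asymp m$ and split the data into $J=\lfloor n/k\rfloor$ consecutive blocks of length $k$, discarding the remainder. Any seven consecutive blocks contain at most one change. Let $\delta_j\le1$ be the absolute size of the change in block $j$, or zero if there is none.

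Let $S_j$ be the sum of $Z_t$ over block $j$. Summing over even $t$ in that block, define

$$N_j=\tfrac14\sum(Z_t-Z_{t-1})(Y_t-Y_{t-1}),\qquad V_j=\tfrac14\sum(Z_t-Z_{t-1})^2.$$

**Lemma 1.** Under any adaptive policy,
$$N_j-\theta V_j=\xi_j+\beta_j,\qquad V_j\ge k/8+\xi_j',\qquad|\beta_j|\le\delta_j,$$
where $\xi_j$ and $\xi'_j$ are martingale differences for $(\mathcal F_{jk})_j$ with conditional variances $O(k)$.

*Proof.* Put $\tilde Y_t=Y_t-\theta Z_t$. The conditional mean of $(Z_t-Z_{t-1})(\tilde Y_t-\tilde Y_{t-1})$ given $\mathcal F_{t-1}$ is

$$(q_{t-1}-Z_{t-1})(f_t-\tilde Y_{t-1})+(q_t-q_{t-1})(f_t-\tilde Y_{t-1}).$$

The first term has mean zero given $\mathcal F_{t-2}$. The second is at most $2|q_t-q_{t-1}|$ in absolute value, and we let $\beta_j$ be one quarter of its sum over the pairs in block $j$. Also $P(Z_t\ne Z_{t-1}\mid\mathcal F_{t-2})\ge1/4$. In both cases the remainder is a sum of $k/2$ bounded martingale differences. □

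Given weights $W_j$, let $\hat\theta$ be $\sum W_jN_j/\sum W_jV_j$ clipped to $[-1/4,1/4]$, or zero if the denominator is not positive. For any $\Lambda>0$, possibly random,

$$|\hat\theta-\theta|\le\Lambda^{-1}\Big|\sum W_j(N_j-\theta V_j)\Big|+\mathbb 1\Big\{\sum W_jV_j<\Lambda\Big\}.\tag1$$

With $W_j=1$ and $\Lambda=kJ/16$, Lemma 1 and Chebyshev's inequality give risk $O(n^{-1/2}+1/m)$. If the update times of a batched policy are known, delete the pairs that straddle them. This removes every $\beta_j$ and keeps at least half the pairs, giving the first row of the table.

The bound $O(n^{-1/2}+1/m)$ proves both upper bounds when $m\ge\sqrt n$. In proving them we may therefore assume $m\le\sqrt n$, so that $J\ge97$.

### Proof of Theorem 1

We start with a stability lemma. For $\mu\in[0,\infty)^n$, draw a set $G\subseteq\{1,\dots,n\}$ whose elements are more than $2m$ apart, with probability proportional to $\prod_{s\in G}\mu_s$. Let $p_t(\mu)=P(t\in G)$. The proof uses the standard recursion for the hard-core model; see [Scott and Sokal, 2005] and [Weitz, 2006].

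**Lemma 2.**

(a) If $\mu,\mu'$ are random nonnegative vectors with $\mu'_s\le1/(8m)$ for all $s$, then
$$\|p_t(\mu)-p_t(\mu')\|_{L^2}\le2\max_s\|\mu_s-\mu'_s\|_{L^2}.$$

(b) If $0\le\lambda_s\le1/(64m)$ and $a_s\in[-1,1]$, then $g(\zeta)=p_t\big((\lambda_s(1+\zeta a_s))_s\big)$ satisfies
$$|g(b)+g(-b)-2g(0)|\le b^2/m\qquad(0\le b<1).$$

*Proof.* Let $p_{t,B}$ be the same probability with $G$ restricted to subsets of $B\ni t$. List the other elements of $B$ within distance $2m$ of $t$ as $s_1,\dots,s_d$, so $d\le4m$. Put $B_i=B\setminus\{t,s_1,\dots,s_{i-1}\}$. Telescoping the normalizing constants gives

$$p_{t,B}=\frac{r}{1+r},\qquad r=\mu_t\prod_{i=1}^d(1-p_{s_i,B_i}).\tag2$$

For (a), the map $r\mapsto r/(1+r)$ is 1-Lipschitz on $[0,\infty)$, so

$$|p_{t,B}(\mu)-p_{t,B}(\mu')|\le|\mu_t-\mu_t'|+\frac1{8m}\sum_i|p_{s_i,B_i}(\mu)-p_{s_i,B_i}(\mu')|.$$

Take $L^2$ norms and maximize over $(t,B)$.

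For (b), allow complex $|\zeta|<1$. By induction on $|B|$, each $p_{t,B}$ is analytic with modulus at most $1/(8m)$. Indeed, (2) gives
$$|r|\le(32m)^{-1}\big(1+1/(8m)\big)^{4m}\le1/(16m).$$
Hence $g(\zeta)+g(-\zeta)-2g(0)$ is bounded by $1/m$ and has a double zero at the origin. Schwarz's lemma finishes the proof. □

**Lower bound.** We may assume $m\le n^{1/3}$, since otherwise $n^{-1/2}$ dominates. For a small absolute constant $c_0\le1/4$, set

$$\epsilon=c_0n^{-1/6},\qquad b=\epsilon/4,\qquad\rho=1/(128m),\qquad\theta=-b\rho.$$

Note that $m\epsilon^2\le1$.

*The mixture.* Let $G$ be the set of rings up to time $n$ of a clock with hazards $r_t=\rho/(1-\rho\min(t-1,2m))$. Rings in $[t-2m,t-1]$ are mutually exclusive, so induction gives $P(t\in G)=\rho$ for every $t$. The law of $G$ has the form in Lemma 2, with weights

$$\lambda_s=r_s\Big/\prod_{t=s}^{\min(s+2m,n)}(1-r_t)\le2\rho.$$

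For each $s\in G$, draw independent uniform signs $\sigma_s,\kappa_s$. Set $f_s=\sigma_s\kappa_s/2$. Set $q_t=\sigma_s\epsilon$ for $s<t\le s+m$, and also for $t=s$ if $\kappa_s=1$. All other values of $f$ and $q$ are zero. Every resulting schedule has changes at least $m$ apart.

Let $P$ be the resulting law of the data. Let $P'$ be its image under $Y\mapsto-Y$, which is a mixture of scheduled experiments with effect $-\theta$.

*The likelihood.* Define $C_s,D_s,M_s,b_s$, all functions of $z$, by

$$C_s\pm D_s=\prod_{t=s+1}^{\min(s+m,n)}(1\pm\epsilon z_t),\qquad M_s=C_s+\tfrac12\epsilon z_sD_s,\qquad b_s=bC_s/M_s.$$

Since $|D_s|\le C_s$, we have $M_s\ge C_s/2>0$ and $b_s\le\epsilon/2$.

Average the factor $(1+q_sz_s)(1+f_sy_s+\theta w_s)(C_s+\sigma_sD_s)$ over $\sigma_s$. For $\kappa_s=1$ and $\kappa_s=-1$ the results are, respectively,

$$(1+\theta w_s)(C_s+\epsilon z_sD_s)+\tfrac12y_s(D_s+\epsilon z_sC_s)\quad\text{and}\quad(1+\theta w_s)C_s-\tfrac12y_sD_s.$$

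The terms $y_sD_s$ cancel on averaging over $\kappa_s$. The density of the data given $G$ is therefore

$$\prod_{t\notin G}(1+\theta w_t)\prod_{s\in G}M_s\big(1+(\theta+b_s)w_s\big).\tag3$$

Let $T_s$ be the sum of the $\ell\le m$ signs in the definition of $C_s$, and let $\gamma=\operatorname{artanh}\epsilon\le2\epsilon$. Then
$$C_s=(1-\epsilon^2)^{\ell/2}\cosh(\gamma T_s),\qquad D_s=C_s\tanh(\gamma T_s).$$
It follows that

$$|C_s-1|\le m\epsilon^2+\gamma^2T_s^2e^{\gamma|T_s|},\qquad|D_s|\le\gamma|T_s|e^{\gamma|T_s|},\qquad|b_s-b|\le\epsilon^2\gamma|T_s|.$$

Given the schedule, $T_s$ is a sum of independent signs with $|ET_s|\le m\epsilon\le\sqrt m$. By Hoeffding's inequality, $T_s/\sqrt m$ has uniformly sub-Gaussian tails. Writing $\|\cdot\|$ for the $L^2(P)$ norm, we obtain

$$\|C_s-1\|+\|M_s-1\|\lesssim m\epsilon^2,\qquad\|b_s-b\|\lesssim\sqrt m\,\epsilon^3.\tag4$$

*The divergence.* The vector $z$ has the same law under $P$ and $P'$. We condition on all of it and reveal $w_1,\dots,w_n$ in order. Fix $t$ and define

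$$\mu_s^\pm=\lambda_s\Big(M_s\pm\mathbb 1\{s<t\}\frac{bC_sw_s}{1\pm\theta w_s}\Big).$$

By (3), the law of $G$ under $P$ given $(z,w_{<t})$ has weights $\mu^+$. The conditional mean of $w_t$ is thus $\theta+b_tp_t(\mu^+)$ under $P$, and $-\theta-b_tp_t(\mu^-)$ under $P'$. The difference is

$$\Delta_t=b_t\big(p_t(\mu^+)+p_t(\mu^-)-2\rho\big)+2\rho(b_t-b).$$

By (4) and $\lambda_s\lesssim1/m$, each $\mu_s^\pm$ is within $O(\epsilon^2)$ in $L^2(P)$ of $\lambda_s(1\pm bw_s\mathbb 1\{s<t\})$. Apply Lemma 2(a) to make this replacement, then Lemma 2(b) with $g(0)=\rho$. This gives

$$\|p_t(\mu^+)+p_t(\mu^-)-2\rho\|\lesssim\epsilon^2,\qquad\text{so}\qquad\|\Delta_t\|\lesssim\epsilon^3.$$

Both conditional means lie in $[-1/2,1/2]$, so the conditional divergence is at most $2\Delta_t^2$. By the chain rule, $\mathrm{KL}(P\|P')\lesssim n\epsilon^6=c_0^6$. For small $c_0$, Le Cam's inequality gives $R_{\rm sch}\ge|\theta|/2\asymp n^{-1/6}/m$.

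**Upper bound.** Let $\omega=\min(1,mn^{-1/3})$, and let $\psi(x)$ be $x/(8\sqrt k)$ clipped to $[-1,1]$. For $2\le j\le J-5$, use $W_j=\omega I_j+\Psi_j$, where

$$I_j=\mathbb 1\{|S_{j+1}-S_{j-1}|\le2\sqrt k\},\qquad\Psi_j=\psi(S_{j+4}-S_{j+1})\,\psi(S_{j+5}-S_{j+2}).$$

The remaining weights are zero. Under a schedule the blocks are independent, so $W_j$ is independent of block $j$. Put $\eta_j=\min(1,\sqrt k\,\delta_j)$. We need three facts.

(i) *$EI_j\ge1/2$ if blocks $j-1,j,j+1$ contain no change, and always $\delta_jEI_j\le4\eta_j/\sqrt k$.*

The difference $S_{j+1}-S_{j-1}$ has variance at most $2k$, so Chebyshev's inequality gives the first claim. The second is immediate if $\sqrt k\,\delta_j\le4$. Otherwise the difference has mean $\pm k\delta_j$, and Chebyshev's inequality gives $EI_j\le8/(k\delta_j^2)$.

(ii) *$E\Psi_j\ge0$, with equality if $\delta_j>0$.*

On blocks $j+1,\dots,j+5$ the sequence $q$ is monotone, and it is constant if $\delta_j>0$. Since $\psi$ is odd and nondecreasing, the two independent factors of $\Psi_j$ have means of the same sign. Both means are zero when $q$ is constant.

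(iii) *$E\Psi_j\ge\eta_{j+3}^2/256$.*

Let $g(x)=E\psi(S'-S)$, where $S$ and $S'$ are independent sums of $k$ independent signs with means $q$ and $q+x$. Then $g(0)=0$ and
$$g'(x)=\tfrac k2E[\psi(T+1)-\psi(T-1)]\ge0,$$
where $T$ is $S'-S$ with one summand of $S'$ deleted. For $0\le x\le k^{-1/2}$, Chebyshev's inequality gives $P(|T|+1\le8\sqrt k)\ge1/2$, so $g'(x)\ge\sqrt k/16$. If block $j+3$ contains a change, both factors of $\Psi_j$ therefore have means of absolute value at least $\eta_{j+3}/16$.

Now put $U=\sum W_j(N_j-\theta V_j)$, $V=\sum W_jV_j$ and $Q=\sum_{j=5}^{J-5}\eta_j^2$. At least $4J/7-9\ge J/4$ indices satisfy the no-change condition in (i). Lemma 1, the three facts and the Cauchy–Schwarz inequality give

$$EV\gtrsim k(\omega J+Q),\qquad|EU|\le\frac{4\omega}{\sqrt k}\big(3+\sqrt{JQ}\big)\lesssim1+\sqrt{\omega/k}\,(\omega J+Q).$$

Summands more than six indices apart are independent, so $\operatorname{Var}U\lesssim Jk$ and $\operatorname{Var}V\lesssim Jk^2$. Using (1) with $\Lambda=EV/2$,

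$$E|\hat\theta-\theta|\lesssim\frac1{\omega\sqrt n}+\frac{\sqrt\omega}{m^{3/2}}+\frac m{\omega^2n}.$$

This is $O(n^{-1/6}/m)$ for $m\le n^{1/3}$, and $O(n^{-1/2})$ for $n^{1/3}\le m\le\sqrt n$. □

### Proof of Theorem 2

**Two mixtures.** Fix parameters with

$$h_0=\frac1{8m},\qquad0<h_1\le\frac{h_0}8,\qquad0<\epsilon\le\frac12,\qquad0<\theta\le\frac{h_1\epsilon}{64}.\tag5$$

For $i=0,1$, the mixture $P_i$ uses a clock with constant hazard $h_i$. Each ring $s$ receives a label $L_s\in\{-1,0,1\}$, and $L_t=0$ at all other times.

Under $P_1$ the effect is $\theta$, and the rings have independent uniform labels in $\{-1,1\}$. After a ring $s$, set $q_t=L_s\epsilon$ for $s<t\le s+m$. Set $q_t=0$ elsewhere, and take $f_t=-\theta q_t$. This is a mixture of scheduled experiments, in which a visitor at level $q$ has density

$$(1+qz)\big(1+\theta(w-qy)\big)=1+qz+\theta(1-q^2)w.\tag6$$

Under $P_0$ the effect is zero, and $f_t=\phi_t/2$ for independent uniform signs $\phi_t$. A fair coin declares each ring $s$ *early* or *late*. The ring creates two update times:

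- At $s$ if early, or at $s+1$ if late, the policy chooses $L_s$ and moves $q$ from $0$ to $L_s\epsilon$.
- At $s+m+1$ it resets $q$ to $0$.

The trend and all update times are drawn before the experiment, and the update times are at least $m$ apart. So $P_0$ is a mixture of batched experiments. The policy will not use $\phi_t$ or the coin for time $t$ before time $t$. Away from rings, a visitor at level $q$ therefore has density $1+qz$ after averaging over $\phi_t$.

The next lemma describes what the policy can do at a ring.

**Lemma 3.** Suppose numbers $u,v$ and a function $e(x)$, all determined by the past, satisfy

$$2(|u|+2|v|)\le e(x)\le1/4\quad\text{for all }x.\tag7$$

At a ring $t$ under $P_0$, the policy can choose $L_t$ so that, averaging over $\phi_t$ and the coin,

- $X_t$ has density $1+\epsilon(uz+vw)\le17/16$;
- $(X_t,L_t=\sigma)$ has density $e(x)$ for each $\sigma=\pm1$;
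- $(X_t,L_t=0)$ has density at most 1.

*Proof.* Put $a=|u|+2|v|\le1/8$. At an early ring, choose $L_t=\sigma$ with probability $a+\sigma(u+2v\phi_t)$ for each $\sigma=\pm1$, and zero otherwise. The joint density of an early ring, label $\sigma$ and observation $x$ is

$$e_\sigma(x)=\tfrac12(1+\sigma\epsilon z)\big(a+\sigma(u+vy)\big)\in[0,2a].$$

At a late ring the policy has already seen $x$. It chooses $\sigma$ with probability $2(e(x)-e_\sigma(x))\in[0,1/2]$, which proves the second claim.

An early ring with label zero contributes density $1/2-a$, and a late ring contributes $1/2$ in total. Together with $e_++e_-=a+\epsilon(uz+vw)$, this proves the other claims. □

We also need the past to leave a ring plausible at each step.

**Lemma 4.** Fix $i$ and an observed history before time $t$. Suppose the following holds for each $s\in[t-2m,t-1]$ with $s\ge1$. Given the history before $s$ and that $s$ is free, the likelihood of the history on $[s,t-1]$ with a ring at $s$ is at most twice its likelihood with no ring in $[s,t-1]$. Then

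$$\pi_i:=P_i(\text{ring at }t\mid\text{history})\in[h_i/2,\,h_i].$$

*Proof.* Let $F$ be the posterior probability that $t$ is free. If $s$ is free and $[s,t-1]$ contains no ring, then $t$ is free. By Bayes' rule, the posterior probability of a ring at $s$ is at most $2h_i(1-h_i)^{-2m}F\le F/(3m)$. Summing over $s$ gives $1-F\le2F/3$. Finally $\pi_i=h_iF$. □

**Lower bound from large changes.** We may assume $m\le\sqrt n$. Take $\epsilon=1/2$, $\theta=2^{-13}(mn)^{-1/3}$ and $h_1=128\theta$, which satisfy (5). Reveal $L_t$ along with $X_t$, which can only increase the divergence.

Call $t$ *open* if all labels in $[t-2m,t-1]$ are zero. Every ring occurs at an open time. At such a time Lemma 4 applies to $P_0$, because a ring with label zero has density at most 1 and leaves $q$ at zero. Use Lemma 3 with

$$u=0,\qquad v=\frac\theta{\pi_0\epsilon},\qquad e(x)=\frac{h_1(1+\theta w)}{2\pi_0}.$$

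Condition (7) follows from (5) and $\pi_0\ge h_0/2$. Under both mixtures, $X_t$ now has conditional density $1+\theta w$, and $(X_t,L_t=\sigma)$ has conditional density $h_1(1+\theta w)/2$. Open times thus contribute no divergence.

At any other time $L_t=0$, and the past labels determine the same $q_t$ under both mixtures. By (6), the conditional chi-square divergence is $\theta^2(1-q_t^2)\le\theta^2$. Under $P_1$ the expected number of these times is at most $2mh_1n$. Hence

$$\mathrm{KL}(P_1\|P_0)\le256\,mn\,\theta^3\le1/2,$$

and $R_{\rm bat}\gtrsim(mn)^{-1/3}$.

**Lower bound from small changes.** Now keep the labels hidden. For $H\in[\sqrt m,m]$, take

$$\epsilon=\frac1{2H},\qquad h_1=\frac{h_0}8,\qquad0<\theta\le\frac{2^{-13}}{mH}.$$

These satisfy (5). Call a history *regular* if $|\sum z_r|\le H$ and $|\sum w_r|\le H$ on each of its intervals of length at most $m$. After an irregular history, the policy under $P_0$ chooses label zero.

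We define the policy on regular histories by induction on $t$, so that

$$(X_t,L_t)\text{ has the same conditional law under }P_0\text{ and }P_1\text{ given any regular }x_{<t}.\tag8$$

Assume (8) at earlier times, and fix a regular $x_{<t}$.

First we check Lemma 4. A product $\prod(1+\sigma\epsilon z_r)$ over an interval of length at most $m$ is at most $e^{\epsilon H}=e^{1/2}$. The required likelihood ratio is therefore at most $\frac{17}{16}e^{1/2}<2$ under $P_0$. By (6), it is at most $e^{1/2+2\theta\epsilon m}<2$ under $P_1$. So $\pi_i\in[h_i/2,h_i]$ for both $i$.

Next we compare the posterior probabilities of changes already in progress. For $\max(1,t-m)\le s<t$ and $\sigma=\pm1$, put

$$a^i_{s,\sigma}=P_i(L_s=\sigma\mid x_{<t}),\qquad\bar q_i=\epsilon\sum_{s,\sigma}\sigma a^i_{s,\sigma}.$$

By induction, $P_i(x_{\le s},L_s=\sigma)$ and $P_i(x_{<t})$ do not depend on $i$. Comparing (6) with the density $1+qz$ under $P_0$ gives

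$$a^1_{s,\sigma}=a^0_{s,\sigma}\prod_{r=s+1}^{t-1}\big(1+\theta(w_r-\sigma\epsilon y_r)\big).$$

The logarithm of the product has absolute value at most $\theta H+\theta\epsilon m+4\theta^2m\le2\theta H$. So the product is within $4\theta H$ of 1. The events $\{L_s=\sigma\}$ in the sum are disjoint, and hence

$$|\bar q_1-\bar q_0|\le4\theta H\epsilon=2\theta.$$

Given $x_{<t}$, the conditional densities are as follows, where $\theta'=\theta E_1[1-q_t^2\mid x_{<t}]\in[0,\theta]$.

| | $X_t$ | $(X_t,L_t=\sigma)$, $\sigma=\pm1$ |
|---|---|---|
| $P_1$ | $1+\bar q_1z+\theta'w$ | $\pi_1(1+\theta w)/2$ |
| $P_0$ | $1+\bar q_0z+\pi_0\epsilon(uz+vw)$ | $\pi_0e(x)$ |

The rows agree if we choose

$$u=\frac{\bar q_1-\bar q_0}{\pi_0\epsilon},\qquad v=\frac{\theta'}{\pi_0\epsilon},\qquad e(x)=\frac{\pi_1(1+\theta w)}{2\pi_0}.$$

These quantities depend only on $x_{<t}$ and on the rules already defined. They satisfy (7), since

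$$2(|u|+2|v|)\le\frac{8\theta}{\pi_0\epsilon}\le\frac{h_1}{8\pi_0}\le e(x)\le\frac{h_1}{\pi_0}\le\frac14.$$

This proves (8). In particular, the two mixtures give equal probability to every regular history.

If $H=m$, every history is regular and the laws of the data coincide. For general $H$, condition on the schedule under $P_1$. Each interval sum in the definition of regularity is then a sum of independent signs, with mean at most $m\epsilon\le H/2$ in absolute value. Hoeffding's inequality and a union bound show that the laws of $X_1,\dots,X_n$ satisfy

$$\mathrm{TV}(P_0,P_1)\le4nm\,e^{-H^2/(8m)}.\tag9$$

Take $H=\min(m,6\sqrt{m\log n})$ and $\theta=2^{-13}/(mH)$. The total variation is at most $1/2$, so $R_{\rm bat}\gtrsim1/(mH)$. This is the third term of the lower bound.

**Upper bound.** Put $\tau=\sqrt{2k\log m}$ and $\omega=\max\{(m^2/n)^{1/3},m^{-1/2}\}\le1$. Use the predictable weights

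$$W_j=\omega+A_j,\qquad A_j=\mathbb 1\{|S_{j-1}-S_{j-3}|>2\tau\},$$

with $A_j=0$ for $j\le3$. Let $\Omega=\sum W_j\ge\omega J$.

Call block $j$ *bad* if $S_j$ differs from the block sum of $q_t$ by more than $\tau$. By the Azuma–Hoeffding inequality, the number $B$ of bad blocks satisfies $EB\le2J/m$. The spacing has two consequences.

- If $\delta_j>0$ and $A_j=1$, then $q$ is constant on blocks $j-3,\dots,j-1$, so block $j-3$ or $j-1$ is bad.
- If $2\le j\le J-2$ and $\delta_j>4\tau/k$, then $A_{j+2}=1$ or one of blocks $j\pm1$ is bad.

Thus $\sum A_j\delta_j\le2B$ and $\sum\delta_j\le4\tau J/k+\sum A_j+2B+3$. Combining these,

$$\sum W_j\delta_j\le(4\tau/k+\omega)\Omega+4B+3.\tag{10}$$

On the event $\Omega\le2r$, the sum $\sum W_j\xi_j$ equals $\sum W_j\xi_j\mathbb 1\{W_1+\dots+W_j\le2r\}$. The latter is a sum of martingale differences with second moment $O(kr)$. Summing over the events $r\le\Omega<2r$ for $r=\omega J,2\omega J,4\omega J,\dots$ gives

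$$E\frac{|\sum W_j\xi_j|}{k\Omega}\lesssim\frac1{\sqrt{\omega n}}.\tag{11}$$

The same holds with $\xi'_j$ in place of $\xi_j$.

Apply (1) with $\Lambda=k\Omega/16$. By Lemma 1, the indicator in (1) is at most $|\sum W_j\xi_j'|/\Lambda$. Then (10) and (11) give

$$E|\hat\theta-\theta|\lesssim\frac1{\sqrt{\omega n}}+\frac\omega m+\frac{\sqrt{\log m}}{m^{3/2}}+\frac1{\omega m^2}+\frac1{\omega n}.$$

Substituting $\omega$ proves the stated bound. □

### Proof of Corollary 1

Use the small-change construction, whose policy does not depend on the horizon. The test rejects with probability at most $\alpha$ under $P_0$, since $P_0$ is a mixture of batched experiments with no effect.

For (a), take $H=m$. By (8), $P_0$ and $P_1$ give the same law to the whole infinite data sequence. The rejection probability is therefore at most $\alpha$ under $P_1$, and hence under at least one of the scheduled experiments in that mixture.

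For (b), part (a) covers $\theta\le2^{-13}m^{-2}$. Otherwise take $H=2^{-13}/(m\theta)\in[\sqrt m,m]$, apply (9), and again pass to one experiment in the mixture. □
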